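# Markov Chain Variance by Stochastic Approximation: Dimension Thresholds and Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Prashanth and Maguluri estimate the asymptotic variance of a function of an $S$-state Markov chain by a linear stochastic approximation (SA) recursion with $S+2$ free coordinates. We determine how far this number can be reduced. We consider SA schemes, linear or not, that read one transition per update and whose mean field has a unique zero depending continuously on the chain. For the indicator of a state, $S\ge3$ and all large $\tau$, every such scheme with at most $S$ coordinates has bias of order $\tau$ on some reversible chain with mixing time at most $\tau$. Always reporting zero has the same order of error. With $S+1$ coordinates the bias can vanish. A linear scheme with zero bias needs $S+2$ coordinates, so their estimator has exactly the optimal dimension among linear schemes.

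When linear features approximate the value function within $\varepsilon\le\sqrt\tau$, we show that their feature-based estimator has bias $O(\varepsilon\sqrt\tau)$, and $O(\varepsilon^2)$ on reversible chains. We construct examples on which no scheme with at most $S-4$ coordinates improves these orders. We also allow updates that read $w$ consecutive transitions. For dimensions $2\le d\le S/(12w)$, the optimal worst-case bias is of order $\tau e^{-\Theta(w/\tau)}$. For reversible chains with spectral gap at least $1/\tau$, it is of order $\tau e^{-\Theta(w/\sqrt\tau)}$.

## 1 Introduction

Let $X_0,X_1,\dots$ be an irreducible, aperiodic Markov chain on $S$ states, and let $f$ be a function of the state. Averages of $f$ obey a central limit theorem, whose variance $\kappa$ is called the asymptotic variance. It sets the width of confidence intervals in Markov chain Monte Carlo. It also serves as a risk measure in average-reward reinforcement learning (RL).

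Agrawal, Prashanth and Maguluri [2024], henceforth APM, obtain $\kappa$ as the limit of a linear SA recursion and give an $O(1/n)$ bound on its mean-squared error. The recursion stores a solution of the Poisson equation, up to an additive constant, and three scalars. That makes $S+2$ free coordinates. For large $S$ they replace the table by linear features, which introduces a bias. They leave exact estimation on large state spaces open.

It is not clear that the table is needed. The target is a single number, and the stationary variance of $f$ can be computed with two coordinates for every $S$. One might hope for a smaller recursion, or at least for a bias that grows gradually as coordinates are removed. We show that both hopes fail in the worst case for a broad class of SA recursions.

### 1.1 Contributions

A *scheme* is an SA recursion whose mean field has a unique zero that depends continuously on the chain (Section 1.4). Its *bias* is the largest error of its limit over a class of chains. Below, $\tau$ bounds the mixing time unless stated otherwise, and exceeds a universal constant.

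1. **An exact threshold (Theorem 2.1).** Consider schemes that read one transition per update, with $S\ge3$ and $f$ the indicator of a state.
   - The optimal bias is $\Theta(\tau)$ in every dimension $d\le S$, and zero in dimension $S+1$.
   - For linear schemes, the least dimension with zero bias is $S+2$.

   Within this class, exact estimation with fewer coordinates than states is therefore impossible.

2. **The optimal approximation error (Theorem 3.1).** We bound the bias of the feature-based estimator of APM without any contraction factor. If the features approximate the value function within $\varepsilon\le\sqrt\tau$, the bias is $O(\varepsilon\sqrt\tau)$, and $O(\varepsilon^2)$ for reversible chains. For a suitable $f$ and any features whose span contains it, both orders are optimal among single-transition schemes with $d\le S-4$.

3. **Multi-step updates (Theorem 4.1).** Let each update read $w$ transitions, and let $2\le d\le S/(12w)$. In the worst case over $f$ and the chain, two coordinates do as well as $d$, up to constants in the prefactor and exponent. The bias remains of order $\tau$ for $w\le\tau$. For reversible chains with spectral gap at least $1/\tau$, the corresponding scale is $\sqrt\tau$.

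These results concern limits of recursions, so more samples cannot remove the errors. The hard chain is chosen after the scheme. The lower bounds do not cover regenerative estimators, growing batches or eligibility traces, all of which use unboundedly long stretches of the trajectory.

### 1.2 Related Literature

**Variance estimation and temporal-difference (TD) learning.** APM survey the classical estimators of $\kappa$. Their algorithm builds on average-reward TD learning [Tsitsiklis and Van Roy, 1999]. Mou et al. [2021] prove statistical lower bounds for solving a given linear equation from Markov data. Our question is how large a system of equations must be for its solution to determine $\kappa$.

**Elicitation complexity.** This is the closest earlier work. The distributions that share a root of $d$ estimating equations form an affine section of codimension at most $d$. This observation underlies the theory of Osband [1985], Lambert et al. [2008] and Frongillo and Kash [2021], and we start from it.

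Frongillo and Kash determine the dimension needed to identify a Bayes risk exactly. For reversible chains with a fixed stationary law, $-\kappa$ is a Bayes risk, so their theory suggests that zero bias requires order $S$ coordinates. It does not bound the bias of a smaller scheme. Our bounds on the bias are uniform in $S$ and hold up to the last coordinate. Casalaina-Martin et al. [2017] study how several independent observations per update reduce the dimension. Section 4 treats consecutive Markov observations and approximate answers.

**Function approximation.** Ollivier [2018] showed that TD minimizes a Dirichlet seminorm for reversible chains. Liu and Olshevsky [2021] and Tian et al. [2026] use this seminorm to analyze convergence without reversibility. Our upper bound in Section 3 is a Céa-type argument in the same seminorm. Mou, Pananjady and Wainwright [2023] and Amortila et al. [2023] give optimal approximation factors for estimating the value function itself.

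**Techniques.** The Borsuk–Ulam theorem is a classical tool for lower bounds on continuous approximation [DeVore et al., 1989]. Lemma 4.2 adapts the rectangle arguments used for message spaces and continuous communication [Mount and Reiter, 1974; Abelson, 1980]. Chebyshev acceleration is standard [Sachdeva and Vishnoi, 2014], and so is averaging squared TD errors to estimate a variance [Sherstan et al., 2018].

### 1.3 Setup and Asymptotic Variance

Let $\mathcal S=\{1,\dots,S\}$ and $f:\mathcal S\to[-1,1]$. All chains are irreducible and aperiodic. For a transition matrix $P$, let $\pi$ be its stationary law and $Q(x,x')=\pi(x)P(x,x')$ its *edge measure*. Expectations are taken in stationarity, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$.

Write $\bar f=\mathbb E f(X_0)$, $\tilde f=f-\bar f$, $v=\|\tilde f\|^2$ and $\gamma_j=\langle\tilde f,P^j\tilde f\rangle$. Let $V$ solve the Poisson equation $(I-P)V=\tilde f$. Then [APM, Proposition 1.1]
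$$\kappa=v+2\sum_{j\ge1}\gamma_j=2\langle\tilde f,V\rangle-v=\|V\|^2-\|PV\|^2. \tag{1}$$

The mixing time is the first $n$ with $\max_x\|P^n(x,\cdot)-\pi\|_{\rm TV}\le1/4$. For an integer $\tau$, we use three classes of chains on $\mathcal S$:

- $\mathcal C(\tau)$ consists of the chains with mixing time at most $\tau$.
- $\mathcal R(\tau)$ consists of the reversible members of $\mathcal C(\tau)$.
- $\mathcal G(\tau)$ consists of the reversible chains whose second-largest eigenvalue is at most $1-1/\tau$.

On $\mathcal C(\tau)$ we have $|\gamma_j|\le2\cdot2^{-\lfloor j/\tau\rfloor}$, and hence $0\le\kappa\le\kappa+v\le8\tau$.

The letters $c,C$ denote positive universal constants. Our constructions use a rate $p=C_0/\tau$, where $C_0\ge2$ is a sufficiently large universal constant. We assume $\tau\ge\tau_0$, where the universal constant $\tau_0$ is large enough that, in particular, $p\le1/120$.

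**Lemma 1.1.** *Suppose that a state $o$ has $P(o,o)\ge1-25p$, and that from every state the chain visits $o$ within $1/p+2$ steps with probability at least $c$. Then the mixing time is at most $C/p$.*

*Proof.* For $n=\lfloor1/p\rfloor+2$ and every $x$, we have $P^n(x,o)\ge c(1-25p)^n$. This is bounded below by a universal constant, so Doeblin's bound applies to $P^n$. ∎

For reversible chains we use Thomson's principle [Lyons and Peres, 2016, Section 2.4]. Give each edge $e$ the conductance $Q(e)$. For a vector $J$ with sum zero, let $R(J)$ be the minimum of $\sum_e j_e^2/Q(e)$ over flows $j$ with net outflow $J$. Then $\sqrt R$ is a norm, and the minimum is attained by the potential flow. For $J=\pi\tilde f$ the potential is $V$, so
$$\kappa+v=2R(\pi\tilde f). \tag{2}$$

### 1.4 Stochastic Approximation Schemes

Fix $f$ and a class $\mathcal P$ of chains. A $(d,w)$-*scheme* consists of maps $F:\mathbb R^d\times\mathcal S^{w+1}\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$. It runs
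$$\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,X_n,\dots,X_{n+w})$$
and reports $g(\theta_n)$. The maps may depend arbitrarily on $f$ and $\mathcal P$. The *mean field* is $h_P(\theta)=\mathbb EF(\theta,X_0,\dots,X_w)$. The following assumption is part of the definition.

**Assumption 1.** The map $F$ is continuous in $\theta$. For each $P\in\mathcal P$, the mean field has exactly one zero $\theta_P$, and $P\mapsto\theta_P$ is continuous on $\mathcal P$.

Continuity of $\theta_P$ follows from the other conditions if $\theta_P$ is locally bounded, and in particular if $F$ is affine in $\theta$. A scheme is *linear* if both $F$ and $g$ are affine in $\theta$. Its *bias on $\mathcal P$* is
$$\sup_{P\in\mathcal P}|g(\theta_P)-\kappa(P)|.$$

If the reports converge in probability to $g(\theta_P)$, the lower limit of their mean-squared error is at least $|g(\theta_P)-\kappa(P)|^2$. Coordinate-dependent step sizes, multiple time scales and iterate averaging leave the zero of the mean field unchanged. Our lower bounds therefore apply to them too.

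We use the Borsuk–Ulam theorem in the following form [Matoušek, 2003]. *If $d<D$, every continuous odd map from the unit sphere of a $D$-dimensional normed space to $\mathbb R^d$ has a zero.*

## 2 Dimension Threshold: Tabular Setting

### 2.1 The Threshold

**Theorem 2.1.** *Let $S\ge3$, $\tau\ge\tau_0$, and let $f$ be the indicator of state $1$.*

*(a) Every $(d,1)$-scheme on $\mathcal R(\tau)$ with $d\le S$ has bias at least $c\tau$.*

*(b) There is an $(S+1,1)$-scheme with zero bias on all chains. Its mean-field ODE is globally asymptotically stable.*

*(c) A linear $(d,1)$-scheme with zero bias on $\mathcal R(\tau)$ has $d\ge S+2$. Algorithm 1 of APM attains this dimension.*

*The constructions in (b) and (c) work for every $f$.*

Part (a) is sharp in order, since reporting zero has error at most $8\tau$. The constant $c$ does not depend on $S$, even when $d=S$.

Counting dimensions would not prove (a). The $d$ equations of a scheme leave some direction of the edge measure unconstrained. However, that direction might involve only states that the chain almost never visits, in which case it barely changes $\kappa$.

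We therefore choose the chain so that its transitions concentrate where the unconstrained direction is large. This choice is circular, because changing the chain changes the equations. It depends only on absolute values, however, and the Borsuk–Ulam theorem then supplies a consistent choice.

### 2.2 Proof of Theorem 2.1(a)

#### Step 1: Chains with a Common Limit

**Lemma 2.2.** *Let $y$ range over the unit sphere of a normed space of dimension $D>d$. Let $y\mapsto P_y\in\mathcal P$ be continuous and even, with edge measures $Q_y$. Let $B(y)$ be an $S\times S$ matrix that is linear in $y$. For every $(d,1)$-scheme on $\mathcal P$ there is a $y$ with the following property: all chains in $\mathcal P$ with edge measure of the form $Q_y+tB(y)$ have the same zero $\theta_P$.*

*Proof.* The map
$$y\longmapsto\sum_{x,x'}B(y)(x,x')\,F(\theta_{P_y},x,x')$$
is continuous and odd, so it vanishes at some $y$. For $w=1$ the mean field is linear in the edge measure. Hence $\theta_{P_y}$ is a zero for every edge measure $Q_y+tB(y)$. Uniqueness of the zero finishes the proof. ∎

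Call the states $4,\dots,S$ *labels*. Take $y=(y_1,y_2,y_3,y_4,z)\in\mathbb R^{S+1}$ with $\|y\|_1=1$, where $z$ has one coordinate for each label. Set
$$\omega_i=|z_i|+\frac1{S-3},\qquad\Omega=\sum_i\omega_i\le2.$$
If $S=3$, all sums over labels are empty.

For $|t|\le1/10$, define a symmetric edge measure $Q_{y,t}$ with off-diagonal entries
$$Q(1,2)=p(1+ty_3),\qquad Q(2,3)=p(1+ty_4),$$
$$Q(1,i)=p(\omega_i+tz_i),\qquad Q(2,i)=p(\omega_i-tz_i).$$
There are no other edges. Choose the diagonal so that the row sums are
$$\pi(1)=a:=\tfrac13+ty_1,\qquad\pi(3)=b:=\tfrac13+ty_2,\qquad\pi(i)=2p\omega_i,\qquad\pi(2)=1-a-b-2p\Omega.$$

Labels have no loops. Each of the states $1,2,3$ has mass at least $1/5$ and off-diagonal row sum at most $5p$, so its loop is positive.

States $1$ and $3$ move to state $2$ with probability at least $0.9p$ per step, and leave with probability at most $25p$. Each label moves to state $2$ with probability at least $0.45$. Lemma 1.1 with $o=2$ puts all these chains in $\mathcal R(\tau)$.

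The base $Q_{y,0}$ is even in $y$, and $Q_{y,t}=Q_{y,0}+tB(y)$ with $B$ linear. Since $d\le S$, Lemma 2.2 gives a $y$ for which the scheme has the same limit for every $|t|\le1/10$.

#### Step 2: Separating the Variances

We show that, for every $y$, the variance changes by order $1/p$ as $t$ varies.

The vector $J=\pi\tilde f$ has $J(1)=a(1-a)$ and $J(x)=-a\pi(x)$ for $x\ne1$. Let $J'$ be obtained by moving the entries at the labels to state $2$. Routing the difference along the edges $\{2,i\}$ gives
$$R(J-J')\le\sum_i\frac{(2p\omega_i)^2}{0.9\,p\omega_i}\le9p.$$

Under $J'$, a current $a(1-a)$ passes from $1$ to $2$, and a current $ab$ passes from $2$ to $3$. By the series and parallel laws, the corresponding effective conductances are $pK_1$ and $pK_2$, where
$$K_1(t)=1+\frac\Omega2+ty_3-\lambda t^2,\qquad K_2(t)=1+ty_4,\qquad\lambda=\sum_i\frac{z_i^2}{2\omega_i}.$$
Thus $R(J')=G(t)/p$, where
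$$G(t)=a^2\left[\frac{(1-a)^2}{K_1(t)}+\frac{b^2}{K_2(t)}\right]\le3.$$
The triangle inequality for $\sqrt R$ gives $|R(J)-R(J')|\le C$. By (2),
$$\left|\kappa(P_{y,t})-\frac{2G(t)}p\right|\le C. \tag{3}$$

Cauchy–Schwarz and $|z_i|\le\omega_i$ give $\|z\|_1^2/4\le\lambda\le1/2$. The six parameters of $G$ therefore lie in the compact set
$$\mathcal K=\Big\{(y_1,\dots,y_4,\Omega,\lambda):\ |y_j|\le1,\ \ 0\le\Omega\le2,\ \ 0\le\lambda\le\tfrac12,\ \ \textstyle\sum_j|y_j|+2\sqrt\lambda\ge1\Big\}.$$
This set does not depend on $S$ or $\tau$. Throughout it, $K_1$ and $K_2$ are positive on $[-1/10,1/10]$.

We claim that $G$ is nonconstant on this interval at every point of $\mathcal K$. Suppose that $G\equiv G_0$, where necessarily $G_0>0$.

*Case $y_1\ne0$.* As rational functions of $t$,
$$\frac{(1-a)^2}{K_1}+\frac{b^2}{K_2}=\frac{G_0}{a^2}.$$
The right side has a double pole. If $\lambda>0$, then $K_1$ has one positive and one negative zero. Otherwise $K_1$ has degree at most one, as does $K_2$. So the left side has only simple poles, a contradiction.

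*Case $y_1=0$.* Now $a$ is constant. The function $1/K_1$ is convex because $K_1$ is positive and concave. The function $b^2/K_2$ is convex because $b$ and $K_2$ are affine and $K_2>0$. A positive combination of the two is constant, so both are affine.

The reciprocal of a polynomial is affine only if the polynomial is constant, so $y_3=\lambda=0$. Then $b^2$ is a constant multiple of $K_2$, which forces $y_2=y_4=0$. This contradicts the last constraint in $\mathcal K$.

This proves the claim. The oscillation of $G$ on $[-1/10,1/10]$ is continuous on $\mathcal K$, so it has a universal minimum $c_0>0$.

By (3), two of the chains from Step 1 have variances that differ by at least $2c_0/p-2C$. The scheme gives them the same limit. Its bias is therefore at least $c_0/p-C$, which is at least $c\tau$ once $\tau_0$ is large enough. ∎

**Remark 2.3.** For every nonconstant $f$, schemes with $d\le S-2$ have bias at least $c\Delta^2\tau$ on $\mathcal R(\tau)$, where $\Delta=\max f-\min f$. To see this, let states $1$ and $2$ carry the maximum and minimum, and make all other states labels. Fix $\pi(1)=1/2$, and keep only the $S-1$ coordinates $(y_3,z)$. Step 2 gives $\kappa=2J(1)^2/(pK_1(t))+O(\Delta^2)$, where $J(1)\ge\Delta/5$ does not depend on $t$. The same compactness argument applies.

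### 2.3 Proof of Theorem 2.1(b) and (c)

**Part (b).** Let $\theta=(\mu,U,k)$, where $\mu$ and $k$ are scalars and $U$ lies in the $(S-1)$-dimensional space $\mathbf 1^\perp$. With $\delta=f(x)-\mu+U(x')-U(x)$, set
$$F(\theta,x,x')=\big(f(x)-\mu,\ \ \delta\,(e_x-\mathbf 1/S),\ \ \delta^2-k\big),\qquad g(\theta)=k.$$

At a zero of the mean field, $\mu=\bar f$ and hence $\mathbb E\delta=0$. The second block then says that $U$ solves the Poisson equation, which determines it in $\mathbf 1^\perp$. So $\delta=V(X_1)-PV(X_0)$, and (1) gives $k=\kappa$. The zero is unique and continuous in $P$.

The mean-field ODE is triangular, and each diagonal block is linear and stable. For the middle block this holds because $\langle U,(I-P)U\rangle>0$ for nonconstant $U$. The ODE is therefore globally asymptotically stable.

**Part (c).** For $t\in[0,1]$ and $a=(1+t)/4$, consider the reversible star with centre $2$ given by
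$$\pi(1)=a,\qquad\pi(2)=\frac{1-a}2,\qquad\pi(j)=\frac{1-a}{2(S-2)},$$
$$Q(1,2)=p\,(1+t/2),\qquad Q(2,j)=\frac{p\,(1+t/j)}{S-2},\qquad j=3,\dots,S.$$
Loops supply the remaining mass. Each leaf moves to the centre with probability between $2p$ and $6p$, and the centre is left with probability at most $12p$. By Lemma 1.1, these chains lie in $\mathcal R(\tau)$.

A tree carries only one flow with a given outflow, so (2) gives
$$\kappa(t)=\frac{2a^2(1-a)^2}{p}\left[\frac1{1+t/2}+\frac1{4(S-2)}\sum_{j=3}^S\frac1{1+t/j}\right]-a(1-a).$$
This rational function has $S-1$ distinct poles, at $-2,\dots,-S$, and grows like $t^3$ at infinity. In lowest terms, its numerator therefore has degree $S+2$.

The edge measure is affine in $t$. By Cramer's rule, the limit reported by a linear scheme is a ratio of polynomials in $t$ of degree at most $d$. Zero bias thus requires $d\ge S+2$.

Algorithm 1 of APM is linear in $(\mu,U,\bar U,k)\in\mathbb R\times\mathbf 1^\perp\times\mathbb R^2$. Its mean field has a unique zero, at which $\mu=\bar f$, $U$ solves the Poisson equation, $\bar U=\mathbb EU(X_0)$ and $k=\kappa$. ∎

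## 3 Optimal Bias: Linear Function Approximation

### 3.1 Approximation Error

Let $\Phi$ be a feature matrix. As in APM, define the approximation error
$$\mathcal E(P)=\min_{\beta,\ \beta_0}\|V-\Phi\beta-\beta_0\mathbf 1\|.$$
Their feature-based algorithm is a linear scheme with at most three more coordinates than there are features. Its limit consists of a function $U$ in the span of $\Phi$ and a report $\kappa^*$, which satisfy
$$\langle\phi,(I-P)(V-U)\rangle=0\quad\text{for all }\phi\text{ in the span of }\Phi,\qquad\kappa^*=2\langle\tilde f,U\rangle-v. \tag{4}$$

Their Proposition 3.2 bounds $|\kappa^*-\kappa|$ by $4\mathcal E/\sqrt{1-\lambda^2}$, with an unspecified $\lambda<1$ that depends on the chain. The next theorem removes $\lambda$ and gives matching lower bounds.

**Theorem 3.1.** *(a) For every chain, every $f$ and every $\Phi$,*
$$\big|\sqrt{\kappa^*+v}-\sqrt{\kappa+v}\,\big|\le2\mathcal E,\qquad\text{and hence}\qquad|\kappa^*-\kappa|\le4\mathcal E\big(\sqrt{\kappa+v}+\mathcal E\big).$$
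*If the chain is reversible, then $0\le\kappa-\kappa^*\le4\mathcal E^2$.*

*(b) Let $S\ge5$, $\tau\ge\tau_0$ and $0<\varepsilon\le\sqrt\tau$. Let $f$ equal $1$ at one state, $-1$ at another, and $0$ elsewhere. Let the span of $\Phi$ contain $f$. Every $(d,1)$-scheme with $d\le S-4$ has bias at least*
$$c\,\varepsilon\sqrt\tau\ \text{ on }\{P\in\mathcal C(\tau):\mathcal E(P)\le\varepsilon\},\qquad c\,\varepsilon^2\ \text{ on }\{P\in\mathcal R(\tau):\mathcal E(P)\le\varepsilon\}.$$

On these two classes, part (a) gives the upper bounds $16\varepsilon\sqrt\tau$ and $4\varepsilon^2$. So in these examples the algorithm of APM is optimal up to a constant. It remains so against nonlinear schemes that have nearly enough coordinates to store the whole table.

### 3.2 Proof of Theorem 3.1

**Part (a).** Define the seminorm $N$ by
$$N(\phi)^2=\mathbb E\big(\phi(X_1)-\phi(X_0)\big)^2=2\langle\phi,(I-P)\phi\rangle.$$
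Jensen's inequality gives $\|(I-P)\phi\|\le N(\phi)$. By (1) and (4), $\kappa+v=N(V)^2$ and $\kappa^*+v=N(U)^2$.

Put $e=V-U$. The orthogonality in (4) also holds for constant $\phi$. Let $\phi_0$ be the best approximation to $V$ by features and constants. Then
$$N(e)^2=2\langle V-\phi_0,(I-P)e\rangle\le2\mathcal E\,N(e).$$
So $N(e)\le2\mathcal E$, and the triangle inequality gives the first bound. For reversible chains, (4) gives $N(V)^2=N(U)^2+N(e)^2$, which proves the last claim.

**Part (b).** We use a parametrization that also appears in Section 4. Let
$$\mathbb S_m=\Big\{z\in\mathbb R^m:\ \sum_iz_i=0,\ \|z\|_1=1\Big\}.$$
This is the unit sphere of a space of dimension $m-1$. For $z\in\mathbb S_m$, set
$$\omega_i=\frac{|z_i|+1/m}2,\qquad u_i=\frac{z_i}{2\omega_i},\qquad\rho=\sum_i\omega_iu_i^2. \tag{5}$$
Then $\sum_i\omega_i=1$, $\sum_i\omega_iu_i=0$ and $|u_i|<1$. Cauchy–Schwarz gives $1/4\le\rho\le1$. The weights $\omega$ are even in $z$, and $u$ is odd.

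Take two states $\sigma=\pm1$ with $f(\sigma)=\sigma$, and $m=S-2$ labels. For $s,t\in[0,1/2]$, define
$$P(\sigma,\sigma)=1-p,\qquad P(\sigma,i)=p\omega_i(1+\sigma su_i),\qquad P(i,\sigma)=\frac{1+\sigma tu_i}2.$$
The stationary law is $\pi(\sigma)=1/(2(1+p))$ and $\pi(i)=p\omega_i/(1+p)$. Lemma 1.1 with $o=+1$ puts the chain in $\mathcal C(\tau)$. It is reversible when $s=t$.

Substitution in the Poisson equation gives
$$V(\sigma)=\sigma A,\qquad V(i)=tu_iA,\qquad A=\frac1{p(1-st\rho)}.$$
Hence $\kappa_{s,t}=(2A-1)/(1+p)$, and
$$\kappa_{s,t}-\kappa_{0,0}\ge\frac{st}{4p},\qquad\mathcal E\le\|V-Af\|\le\frac{2t}{\sqrt p}.$$

Choose $t=\frac12\min\{1,\varepsilon\sqrt p\}$. Then $\mathcal E\le\varepsilon$ and $t\ge\varepsilon/(2\sqrt\tau)$. Take $s=1/2$ for the first class and $s=t$ for the second.

The base chain, with both parameters zero, is reversible, has $\mathcal E=0$, and is even in $z$. Since $\omega_iu_i=z_i/2$, the perturbed edge measure differs from the base by a linear function of $z$. As $d<m-1$, Lemma 2.2 gives a $z$ for which both chains have the same limit.

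The bias is therefore at least $st/(8p)$. This is at least $c\varepsilon\sqrt\tau$ in the first case and $c\varepsilon^2$ in the second. ∎

## 4 Multi-Step Updates

Multi-step TD methods read several transitions per update. We now ask whether a longer window lets a small scheme escape the preceding bounds.

**Theorem 4.1.** *Let $\tau\ge\tau_0$ and $w\ge1$.*

*(a) For every $S$ and $f$, there is a $(2,w)$-scheme with bias at most $12\tau\,2^{-w/\tau}$ on $\mathcal C(\tau)$. There is also one with bias at most $4\tau\,2^{-w/\sqrt\tau}$ on $\mathcal G(\tau)$.*

*(b) Let $S\ge12dw$. For some $f:\mathcal S\to\{-1,0,1\}$, every $(d,w)$-scheme has bias at least $c\tau e^{-Cw/\tau}$ on $\mathcal C(\tau)$. For some such $f$, every $(d,w)$-scheme has bias at least $c\tau e^{-Cw/\sqrt\tau}$ on $\mathcal G(\tau)$.*

### 4.1 Proof of the Upper Bounds

For any coefficients $a_0,\dots,a_w$, the update
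$$F\big((\mu,k),x_0,\dots,x_w\big)=\Big(f(x_0)-\mu,\ \ \sum_{j=0}^wa_j(f(x_0)-\mu)(f(x_j)-\mu)-k\Big)$$
has the unique zero $(\bar f,\sum_ja_j\gamma_j)$. On $\mathcal C(\tau)$, take $a_0=1$ and $a_j=2$ for $j\ge1$. The error is at most $2\sum_{j>w}|\gamma_j|\le12\tau2^{-w/\tau}$.

On $\mathcal G(\tau)$, we have $\kappa=2\int(1-x)^{-1}d\nu(x)-\gamma_0$. Here $\nu$ is the spectral measure of $\tilde f$, which has mass at most one and is supported on $[-1,1-1/\tau]$.

Let $T$ be the Chebyshev polynomial of degree $w+1$ for this interval, normalized so that $T(1)=1$. On the interval, $|T|\le2(1+\tau^{-1/2})^{-w}\le2\cdot2^{-w/\sqrt\tau}$. Replace $(1-x)^{-1}$ by the degree-$w$ polynomial $(1-T(x))/(1-x)$. The result has the form $\sum_ja_j\gamma_j$, and its error is at most $4\tau2^{-w/\sqrt\tau}$. ∎

### 4.2 Proof of the Lower Bounds

For $w>1$, the mean field is no longer linear in the edge measure. We replace linearity by placing two perturbations so far apart that no window meets both.

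**Lemma 4.2.** *Let $m=2d+2$. Let $P_{z;s,t}\in\mathcal P$, for $z\in\mathbb S_m$ and $s,t\in\{\pm1\}$, be continuous in $z$ and satisfy $P_{-z;s,t}=P_{z;-s,-t}$. Suppose that, for each $z$, the stationary probability of each path of $w$ transitions depends on at most one of $s$ and $t$. Then for every $(d,w)$-scheme there is a $z$ at which all four chains have the same zero.*

*Proof.* Write $h_{s,t}$ and $\theta_{s,t}$ for the mean fields and zeros at a given $z$. The hypothesis on paths gives
$$h_{++}+h_{--}=h_{+-}+h_{-+}.$$
The map
$$z\longmapsto\big(\theta_{++}-\theta_{--},\ \ h_{+-}(\theta_{++})-h_{-+}(\theta_{--})\big)\in\mathbb R^{2d}$$
is continuous and odd. Since $2d<m-1$, it has a zero. There, $\theta_{++}=\theta_{--}=:\theta$, and the vectors $h_{+-}(\theta)$ and $h_{-+}(\theta)$ are equal. Their sum is $h_{++}(\theta)+h_{--}(\theta)=0$, so both vanish. ∎

Appendices A and B construct families that satisfy the lemma and have at most $12dw$ states. For every $z$, they satisfy
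$$\kappa_{++}-\kappa_{+-}\ge\frac{(1-p)^{2w+1}}{4p}\ \text{ in }\mathcal C(\tau),\qquad\kappa_{++}-\kappa_{+-}\ge\frac{(1-\sqrt p)^w}{24p}\ \text{ in }\mathcal G(\tau). \tag{6}$$

To obtain exactly $S$ states, split one state into copies. Each entry into that state chooses a copy uniformly, and all copies have the same value of $f$ and the same outgoing transitions. This preserves $\kappa$, reversibility, the nonzero eigenvalues, the mixing bound and the hypotheses of the lemma.

The bias is at least half the gap in (6). Since $p=C_0/\tau$, Theorem 4.1(b) follows. ∎

### 4.3 Very Long Windows

Some restriction on $w$ in terms of $S$ is necessary, even in dimension one.

**Proposition 4.3.** *If $w\ge S^2+3S$, then for every $f$ there is a linear $(1,w)$-scheme with zero bias on all chains.*

*Proof.* Let $\chi(s,y)=\det\big(I-e^{-y}P\,\mathrm{diag}(e^{sf})\big)$. The logarithm $\Lambda(s)$ of the Perron eigenvalue of $P\,\mathrm{diag}(e^{sf})$ satisfies $\chi(s,\Lambda(s))=0$ and $\Lambda''(0)=\kappa$ [Keilson and Wishart, 1964]. Implicit differentiation at $(0,0)$ gives $\kappa=H_1/H_0$, where
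$$H_0=\chi_y^3,\qquad H_1=-\chi_{ss}\chi_y^2+2\chi_{sy}\chi_s\chi_y-\chi_{yy}\chi_s^2.$$
Here $\chi_y$ is the product of $1-\zeta$ over the nontrivial eigenvalues $\zeta$ of $P$, so $H_0>0$. Expanding the determinant shows that each monomial of $H_0$ and $H_1$ is a product of transition probabilities along cycles of total length at most $3S$.

Let $Z>0$ be the stationary probability that the first $S^2$ transitions visit every state. Any such collection of cycles can be spliced into any covering path. The resulting path has length at most $w$, and its probability is that of the covering path times the monomial.

Hence $ZH_0$ and $ZH_1$ are the expectations of fixed functions $F_0$ and $F_1$ of the window. Take $F=F_1-\theta F_0$ and $g(\theta)=\theta$. ∎

This construction relies on rare paths and is not intended for practical use.

## 5 Applications in Reinforcement Learning

APM propose their recursion as a critic for variance-constrained RL. Consider a Markov decision process with $S$ states, finitely many actions and a fixed policy. Suppose that rewards and transitions do not depend on the action. Averaging the critic's update over the policy's actions gives a scheme for the state chain with the same mean field.

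All our lower bounds therefore hold for critics that satisfy Assumption 1. In particular, a single-transition critic with at most $S$ coordinates can have limiting error of order $\tau$ in the risk constraint.

In the other direction, Theorem 3.1(a) applies to the state–action chain. It bounds the error of the feature-based critic of APM using only the approximation error and the variances of the policy.

## 6 Conclusions and Future Work

Among single-transition schemes satisfying Assumption 1, the tabular estimator of APM can lose exactly one coordinate, and only by becoming nonlinear. Removing a second coordinate raises the worst-case bias from zero to order $\tau$. Their feature-based estimator has the optimal order of bias in the setting of Theorem 3.1. Three questions remain open.

- For $w\ge2$ and $S/(12w)<d\le S$, we do not know the optimal bias, apart from the range covered by Proposition 4.3.
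- A linear single-transition scheme of dimension $S+1$ must be biased, but we have not determined by how much.
- Every realization of a random design is subject to our lower bounds on some chain. The bias may be smaller when the chain is fixed before the design is drawn.

## A The Hard Family in $\mathcal C(\tau)$

Both appendices use $m=2d+2$, the quantities $\omega,u,\rho$ from (5), and signs $s,t\in\{\pm1\}$. Each chain has four states $L_\pm,R_\pm$, with $f(L_\sigma)=f(R_\sigma)=\sigma$ and $f=0$ elsewhere. The signs enter only through $su$ and $tu$, so $P_{-z;s,t}=P_{z;-s,-t}$.

**Construction.** Add states $o_1,\dots,o_w$ and $(i,j)$ for $1\le i\le m$ and $1\le j\le w$. The total is $4+(2d+3)w\le12dw$.

At each step, the chain jumps to $o_1$ with probability $p$. With the remaining probability $q=1-p$, it moves as follows.

- From $o_j$ it goes to $o_{j+1}$. From $o_w$ it goes to $L_+$ or $L_-$ with equal probability.
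- At $L_\sigma$ it stays with probability $q$, and goes to $(i,1)$ with probability $p\omega_i(1+\sigma su_i)$.
- From $(i,j)$ it goes to $(i,j+1)$. From $(i,w)$ it goes to $R_\sigma$ with probability $(1+\sigma tu_i)/2$.
- At $R_\sigma$ it stays.

The chain is irreducible and aperiodic. Its distance from stationarity after $\tau$ steps is at most $q^\tau\le e^{-2}$, so it belongs to $\mathcal C(\tau)$.

**Windows.** The balance equations give
$$\pi(o_j)=pq^{j-1},\qquad\pi(L_\sigma)=\frac{q^w}{2(2-p)},\qquad\pi(i,j)=2\pi(L_+)\,p\,\omega_iq^j.$$
Since $\sum_i\omega_iu_i=0$, the states $R_+$ and $R_-$ share the remaining mass equally. So $\pi$ does not depend on $s$ or $t$, and $\bar f=0$.

Only the transitions $L_\sigma\to(i,1)$ involve $s$, and only the transitions $(i,w)\to R_\sigma$ involve $t$. A path containing both kinds, in either order, has at least $w+1$ transitions. The hypothesis of Lemma 4.2 therefore holds.

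**Variance.** The Poisson equation is solved by
$$V(o_j)=0,\qquad V(R_\sigma)=\frac\sigma p,\qquad V(i,j)=\frac{q^{w-j+1}tu_i}p,\qquad V(L_\sigma)=\sigma\,\frac{1+st\rho\,q^{w+1}}{p(2-p)}.$$
By (1),
$$\kappa_{++}-\kappa_{+-}=\frac{4\rho\,q^{2w+1}}{p(2-p)^2}\ge\frac{q^{2w+1}}{4p}.$$
This is the first bound in (6).

## B The Hard Family in $\mathcal G(\tau)$

**Construction.** Add states $(i,j)$ for $1\le i\le m$ and $0\le j\le w$. The total is $4+(2d+2)(w+1)\le12dw$. Put $r=1-\sqrt p$ and $W_j=\sqrt p\,r^j$. Define symmetric conductances
$$W(L_\sigma,(i,0))=\frac p2\,\omega_i\Big(1+\frac{\sigma su_i}2\Big),\qquad W(R_\sigma,(i,w))=\frac{pr^w}2\,\omega_i\Big(1+\frac{\sigma tu_i}2\Big),$$
$$W((i,j-1),(i,j))=\omega_iW_j\qquad(1\le j\le w),$$
and masses
$$M(L_\sigma)=\tfrac12,\qquad M(R_\sigma)=\tfrac12r^w,\qquad M(i,j)=2\omega_iW_j.$$

The total conductance at each state is less than its mass and does not depend on $s$ or $t$. Set $P(x,x')=W(x,x')/M(x)$, and put the remaining probability on the diagonal. This chain is irreducible, aperiodic and reversible. Its stationary law is $M/Z$, where $1\le Z\le4$, and $\bar f=0$.

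A path that uses both an edge at $L_\pm$ and an edge at $R_\pm$, other than loops, has at least $w+2$ transitions. So the hypothesis of Lemma 4.2 holds.

**Spectral gap.** Let $D(\phi)$ be the sum over edges $\{x,x'\}$ of $W(x,x')(\phi(x)-\phi(x'))^2$. It suffices to prove that
$$\sum_xM(x)\phi(x)^2\le\frac Cp\,D(\phi)\qquad\text{whenever }\phi(L_+)=0. \tag{7}$$

The conductances at $L_\pm$ are at least $p\omega_i/4$. Therefore
$$\sum_i\omega_i\phi(i,0)^2\le\frac4pD(\phi),\qquad\phi(L_-)^2\le\frac8pD(\phi).$$

Fix $i$, and let $\Delta_j=\phi(i,j)-\phi(i,j-1)$. Then
$$r^{j/2}|\phi(i,j)-\phi(i,0)|\le\sum_{l\le j}r^{(j-l)/2}\,r^{l/2}|\Delta_l|.$$
Young's convolution inequality and $1-\sqrt r\ge\sqrt p/2$ give
$$\sum_jW_j\big(\phi(i,j)-\phi(i,0)\big)^2\le\frac4p\sum_jW_j\Delta_j^2.$$
Since $\sum_jW_j\le1$, these estimates bound the contribution of all states $(i,j)$ to (7).

For the remaining two states, note that
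$$\overline W:=\Big(\sum_{j=1}^wW_j^{-1}\Big)^{-1}\ge pr^w.$$
Cauchy–Schwarz gives $r^w(\phi(i,w)-\phi(i,0))^2\le p^{-1}\sum_jW_j\Delta_j^2$. The conductances at $R_\sigma$ give
$$r^w\sum_i\omega_i\big(\phi(R_\sigma)-\phi(i,w)\big)^2\le\frac4pD(\phi).$$
Together these show that $r^w\phi(R_\sigma)^2\le CD(\phi)/p$, which completes (7). The spectral gap is thus at least $p/C$, and this is at least $1/\tau$ by the choice of $C_0$.

**Variance.** Consider the functions of the form
$$\phi(L_\sigma)=\sigma A,\qquad\phi(R_\sigma)=\sigma B,\qquad\phi(i,j)=u_i\psi_j.$$
They have mean zero and form a $P$-invariant space that contains $f$. The mean-zero solution $V$ therefore lies in this space. By reversibility,
$$\kappa+v=\frac2Z\max_\phi\big\{2(A+r^wB)-D(\phi)\big\}.$$

Write $a=p$ and $b=pr^w$. Direct expansion gives
$$D(\phi)=a\big(A^2-s\rho A\psi_0+\rho\psi_0^2\big)+\rho\sum_{j=1}^wW_j(\psi_j-\psi_{j-1})^2+b\big(B^2-t\rho B\psi_w+\rho\psi_w^2\big).$$
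Minimizing over the interior values of $\psi$ replaces the middle term by $\rho\overline W(\psi_w-\psi_0)^2$. Minimizing over $\psi_0$ and $\psi_w$ leaves a positive definite form in $(A,B)$ with matrix
$$H=\begin{pmatrix}a&0\\0&b\end{pmatrix}-\frac{\rho}{4\Gamma}\begin{pmatrix}a^2(b+\overline W)&st\,ab\overline W\\ st\,ab\overline W&b^2(a+\overline W)\end{pmatrix},\qquad\Gamma=ab+(a+b)\overline W.$$

The maximum equals $(1,r^w)H^{-1}(1,r^w)^{\mathsf T}$. The diagonal and determinant of $H$ do not depend on the signs, and $\det H\le ab$. Since $\overline W\ge b$, we also have $\Gamma/\overline W\le3p$. Finally, $v$ does not depend on the signs. Therefore
$$\kappa_{++}-\kappa_{+-}=\frac2Z\cdot\frac{r^w\rho\,ab\,\overline W}{\Gamma\det H}\ge\frac{2r^w\rho}{3pZ}\ge\frac{r^w}{24p}.$$
This is the second bound in (6). ∎
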